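# Self-Tuning and Averaging Bias of Adaptive Stochastic Gradient Descent with Empirical Moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Tang and Li proposed a step size built from the mean and second moment of the stochastic gradient, multiplied by a parameter $\delta_k$. These moments are not observable. We ask what the rule does when they are replaced by averages of all past gradients, and answer the question with and without momentum. The iterates converge almost surely to a critical point. At a nondegenerate minimum, the sum of the first $k$ gradients, divided by $\sqrt k$, converges almost surely to a leading eigenvector of an explicit matrix. The step size therefore tunes itself to $\delta_k/\sqrt{rk}$, where $r$ is the effective rank of that matrix. The average of $T$ iterates has objective error of order $1/T$, but it violates the Polyak–Ruppert central limit theorem: in dimension one, the second moment of its limit law is twice the optimal value. Weights that converge to a constant remove this bias.

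**Keywords:** stochastic gradient descent; adaptive step size; Polyak–Ruppert averaging; noise-induced drift

## 1. Introduction

The behavior of stochastic gradient descent (SGD) [1] with a deterministic schedule is well understood. For steps of order $k^{-a}$ with $1/2<a<1$, the averaged iterate is asymptotically normal with the optimal covariance [2]. Adaptive rules try to obtain a suitable schedule from the gradients themselves. The AdaSGD and AdaSGDM methods of Chen, Tang and Li [3] use

$$\eta_k=\delta_k\frac{|\mathbb E g_k|}{(\mathbb E|g_k|^2)^{1/2}-|\mathbb E g_k|}.\tag{1}$$

They describe this rule in terms of past stochastic gradients, but analyze it with exact moments at the current point. The constants in their $O(1/T)$ bounds depend on the trajectory up to time $T$, and we do not use those bounds. We study the computable rule obtained by inserting the empirical moments of past gradients into (1).

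Several related rules have been analyzed. Kesten's rule counts sign changes [4,5], and AdaGrad accumulates squared gradients [6]. In both cases the accumulated statistic is monotone. Schaul, Zhang and LeCun [7] estimate a ratio similar to (1) by moving averages, and prove convergence for the exact-moment version on a quadratic model. The empirical version of (1) is harder because its numerator is a sum of gradients. The algorithm drives this sum toward cancellation, and the step vanishes with it.

For SGD with a random multiplier on the step, Leluc and Portier [8] obtain a central limit theorem for the last iterate when the multiplier converges almost surely. The closest work on averaging is that of An and Huo [9]. They preserve the Polyak–Ruppert limit when the inverse multiplier has increments $O(k^{-\theta})$ with $\theta>(1+a)/2$. Their example of failure consists of prescribed sequences that are not generated by an algorithm. Our multiplier has increments of order $k^{-1/2}$, outside their range, and we determine the limit law of the actual recursion.

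The main contributions are as follows:

- For convex and non-convex objectives, we prove almost sure convergence of the empirical rule and find the exact asymptotics of its step size at a nondegenerate minimum (Theorems 1 and 2).
- We compute the bias of the averaged iterate, and give a reweighted average that attains the optimal covariance when $\delta_k$ decays (Theorem 3).

The mechanism is a noise-induced drift. Identifying such a drift through a Lyapunov matrix equation is an idea from the theory of small-mass limits; see Hottovy et al. [10]. The last stage of our proof is related to stochastic power iteration [11] and to the avoidance of unstable equilibria [12].

Section 2 defines the method, Section 3 contains the analysis, Section 4 gives examples, and Section 5 concludes.

## 2. Problem Statement

We minimize $f:\mathbb R^d\to\mathbb R$ from a deterministic point $x_0$, using stochastic gradients $g_k=\nabla f(x_k)+\xi_k$. Let $\mathcal F_k=\sigma(g_0,\dots,g_{k-1})$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. We write $|\cdot|$ for the Euclidean and Frobenius norms.

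**Assumption 1.** *The function $f$ is $C^3$, has a Lipschitz gradient and finitely many critical points, and satisfies $\langle\nabla f(x),x\rangle/|x|\to\infty$ as $|x|\to\infty$.*

**Assumption 2.** *The noise satisfies $\mathbb E_k\xi_k=0$, $|\xi_k|\le\sigma$ and $\mathbb E_k\xi_k\xi_k^\top=\Sigma(x_k)$, where $\Sigma(\cdot)$ is locally Lipschitz and positive definite.*

### 2.1. Adaptive Step Size with Empirical Moments

Fix $\delta>0$ and $0\le\rho<1/2$, and put

$$\delta_k=\delta k^{-\rho},\qquad S_k=\sum_{j<k}g_j,\qquad R_k=|S_k|,\qquad v_k=\frac1k\sum_{j<k}|g_j|^2 .$$

The empirical form of (1) is

$$\eta_k=\min\Big\{\bar\eta,\ \delta_k\frac{R_k/k}{\sqrt{v_k}-R_k/k}\Big\}.\tag{2}$$

We set $\eta_k=\bar\eta$ if $k=0$ or if the denominator vanishes, as it always does at $k=1$.

### 2.2. Adaptive Step Size with Momentum

Let $\beta\in[0,1)$. The choice $\beta=0$ gives the method without momentum.

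**Algorithm 1** Empirical AdaSGD with momentum

1. Set $x_{-1}=x_0$.
2. For $k=0,1,\dots$, compute $\eta_k$ from (2), draw $g_k$, and set $x_{k+1}=x_k-\eta_kg_k+\beta(x_k-x_{k-1})$.

As in [3,13], let $z_k=x_k+\frac\beta{1-\beta}(x_k-x_{k-1})$ and $\gamma_k=\eta_k/(1-\beta)$. Then

$$z_{k+1}=z_k-\gamma_kg_k,\qquad z_k-x_k=-\sum_{j=1}^k\beta^j\gamma_{k-j}g_{k-j}.\tag{3}$$

The cap $\bar\eta$ serves only to keep the iterates bounded. By Assumption 1, there is $Q>|x_0|+1$ such that $\langle\nabla f(x),z\rangle\ge(\sigma+1)|z|$ whenever $|z|\ge Q-1$ and $|x-z|\le1$. With $G=\sigma+\max_{|x|\le Q+1}|\nabla f(x)|$, we require

$$0<\frac{\bar\eta}{1-\beta}\le\min\Big\{\frac{1-\beta}G,\ \frac{2(Q-1)}{G^2}\Big\}.\tag{4}$$

## 3. Convergence Analysis

Assumptions 1 and 2 and condition (4) are in force throughout. We write $\Delta X_k=X_{k+1}-X_k$ and

$$b=(1-2\rho)/4\in(0,1/4].$$

The letters $c,C$ denote deterministic positive constants, and $\nu>0$ is arbitrarily small. Implied constants are deterministic in one-step estimates, and may be random in almost sure asymptotic statements. We use three standard facts [14,15].

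- **(F1)** For events $\mathcal A_n\in\mathcal F_\infty$, almost surely, $\limsup_n\mathbb P(\mathcal A_n\mid\mathcal F_n)>0$ implies that infinitely many $\mathcal A_n$ occur. This is Lévy's zero–one law applied to $\bigcup_{j\ge m}\mathcal A_j$.
- **(F2)** Suppose martingale differences satisfy $\mathbb E_k|\zeta_k|^2=O(k^{2\lambda})$ on an event. On that event, $\sum\zeta_k$ converges if $\lambda<-1/2$, and otherwise $\sum_{k\le n}\zeta_k=O(n^{\lambda+1/2+\nu})$.
- **(F3)** A real martingale with bounded increments satisfies $\limsup|M_n|/\langle M\rangle_n^{1/2}=\infty$ on $\{\langle M\rangle_\infty=\infty\}$, by the law of the iterated logarithm.

### 3.1. Convergence for Convex and Non-Convex Functions

Put $a_k=\delta_k/[(1-\beta)(k\sqrt{v_k}-R_k)]$.

**Lemma 1.** *For all $k$, $|z_k|\le Q$, $|x_k-z_k|\le1$ and $|g_k|\le G$. There are constants $c_0,C_0>0$ such that, almost surely, for all large $k$,*

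$$v_k\ge c_0,\qquad R_k\le2k^{5/6},\qquad|x_k-z_k|\le C_0(\gamma_k+a_k).\tag{5}$$

*If the first two inequalities hold at a time $k$ beyond a deterministic threshold, then the cap is inactive at $k$ and $k+1$, and*

$$\gamma_k=a_kR_k\le Ck^{-1/6},\qquad a_k\asymp k^{-1-\rho},\qquad a_{k+1}/a_k=1+O(1/k).\tag{6}$$

**Proof.** The first claim follows by induction from (3) and (4). If $|z_k|\le Q-1$, the next step has length at most one. Otherwise $|z_{k+1}|^2\le|z_k|^2-2\gamma_k|z_k|+\gamma_k^2G^2\le|z_k|^2$.

Since $\mathbb E_k|g_k|^2\ge\operatorname{tr}\Sigma(x_k)\ge c$, fact (F2) gives the lower bound on $v_k$. Where this bound holds, $k\sqrt{v_k}$ is of order $k$ and has bounded increments. This proves the assertion containing (6).

Consider an interval $[m,k]$ of large times on which $R_j\ge j^{5/6}$. From

$$1/\eta_j=\max\{1/\bar\eta,\ (j\sqrt{v_j}/R_j-1)/\delta_j\}$$

we get $1/\gamma_j\le Cj^{1/6+\rho}$ and $|\Delta(1/\gamma_j)|\le Cj^{\rho-2/3}$. By (3),

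$$\Delta(S_j+z_j/\gamma_j)=z_{j+1}\Delta(1/\gamma_j).$$

Summation gives $R_k\le R_m+Ck^{1/3+\rho}$. Extend the interval to the left as far as possible. Then either $m$ is a fixed random time or $R_m\le m^{5/6}+G$. As $1/3+\rho<5/6$, the second inequality in (5) follows.

For the third, use (3) and $\gamma_{k-j}\le Ca_k(R_k+Gj)$ for $j\le k/2$. The remaining terms are exponentially small. □

**Theorem 1.** *Almost surely, $x_k$ converges to a critical point of $f$.*

**Proof.** If $\sum\gamma_k<\infty$, then $z_k$ and $x_k$ converge to a point $x_\infty$, and $\nabla f(x_\infty)=\lim S_k/k=0$.

Otherwise, write $\Delta z_k=-\gamma_k(\nabla f(z_k)+\xi_k+o(1))$. We use the pathwise ODE theorem [16, Proposition 4.1 and Corollary 6.6]. For a gradient field with finitely many zeros, it states that a bounded recursion of this form, with $\gamma_k\to0$ and $\sum\gamma_k=\infty$, converges to a zero provided that, for each $t>0$,

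$$\sup\Big\{\Big|\sum_{j=n}^k\gamma_j\xi_j\Big|:\ \sum_{j=n}^k\gamma_j\le t\Big\}\to0 .$$

To check this condition, replace $\gamma_j$ by $\min\{\gamma_j,Cj^{-1/6}\}$, which changes finitely many terms. On the windows above, $\sum\gamma_j^2\le Ctn^{-1/6}$. By the exponential martingale inequality, the supremum exceeds $\epsilon$ with probability at most $2d\exp(-c\epsilon^2n^{1/6}/t)$. The Borel–Cantelli lemma completes the proof. □

### 3.2. Growth of the Gradient Sum

Fix a critical point $x^*$ with $H=\nabla^2f(x^*)\succ0$, and let $\mathcal E=\{x_k\to x^*\}$. If $f$ is strongly convex, then $\mathbb P(\mathcal E)=1$. Statements on $\mathcal E$ hold almost surely, and in the proofs we take $x^*=0$.

Let $\Sigma=\Sigma(x^*)$, $\mu=\lambda_{\min}(H)/2$ and $\mathcal L(X)=HX+XH$. Define

$$P=\mathcal L^{-1}(\Sigma)\succ0,\qquad B=HP,\qquad\alpha=\lambda_{\max}(B),\qquad r=\frac{\operatorname{tr}B}{\alpha}\in[1,d].$$

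The matrix $B$ is self-adjoint and positive for the inner product $\langle x,y\rangle_*=x^\top H^{-1}y$, and $B+B^\top=\Sigma$.

A heuristic, not used in the proofs, explains why $B$ appears. Over short periods $S+z/\gamma$ is nearly constant, so the step is larger when $z$ points against $S$. The update keeps the step-weighted mean of $z$ near zero, and $z$ has covariance about $\gamma P$. The unweighted mean of $z$ is then about $PS/|S|^2$, so $S$ drifts at rate $BS/|S|^2$.

Call $k$ *regular* if $k\ge k_0$, $|z_k|\le r_0$ and (5) holds. Here $r_0$ is a small constant and $k_0$ a large one. On $\mathcal E$, all large times are regular. At a regular time, omitting the index,

$$\bar g:=\mathbb E_kg=Hz+O(|z|^2+\gamma+a),\qquad\mathbb E_kgg^\top=\Sigma+O(|z|+\gamma+a).\tag{7}$$

We first show that the step size cannot remain too small.

**Lemma 2.** *There is a constant $A$ such that, on $\mathcal E$, for every $K\ge1$ there are infinitely many $n$ with $a_nR_n^3>K^3$ and $|z_n|^2<2A\gamma_n$.*

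**Proof.** Put $h=a^{2/3}$, $s=\sqrt h\,S$ and $y=z/\sqrt h$, so that $\gamma=h|s|$. We must show that $(s_n,y_n)$ visits

$$\mathcal G=\{|s|>K,\ |y|^2<2A|s|\}$$

infinitely often. Since $\rho<1/2$, we have $1/k=o(h_k)$. Up to scalar factors $1+O(1/k)$, a step from a regular time leads to

$$s'=s+\sqrt h\,g,\qquad y'=y-\sqrt h\,|s|g,$$

and (7) becomes

$$\bar g/\sqrt h=Hy+O\big(|z||y|+\sqrt h(1+|s|)\big).\tag{8}$$

*Step 1: controlling $y$.* Suppose $|y|^2\ge A(1+|s|)$ with $A\ge1$. Then $\sqrt h(1+|s|)\le\sqrt{h+\gamma}\,|y|$. The choice of $r_0,k_0$ therefore ensures $|\bar g/\sqrt h-Hy|\le\mu|y|$ and $|y'|\le2|y|$.

The map $\phi(s)=s/\sqrt{1+|s|^2}$ and its first two derivatives are bounded, and $D\phi(s)=I+O(|s|)$. For large $A$, Taylor's formula gives

$$\mathbb E_k|y'|^2-|y|^2\le h(-2\mu|s||y|^2+G^2|s|^2)\le-\mu h|s||y|^2,$$

$$\mathbb E_k\langle\phi(s'),y'\rangle-\langle\phi(s),y\rangle\ge h\big(\mu|y|^2-C|y|-C|s||y|^2\big)\ge h\big(\tfrac\mu2|y|^2-C|s||y|^2\big).$$

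Let $V=1+|y|^2-c\langle\phi(s),y\rangle\ge0$ with $c$ small. The omitted scalar factors change $V$ by $O(|y|^2/k)$. Thus $\mathbb E_k\Delta V\le-c'h$ in this region. Since $\sum h_k=\infty$, the supermartingale convergence theorem shows that the process cannot stay regular and in this region forever. Hence, on $\mathcal E$, $|y_n|^2<A(1+|s_n|)$ infinitely often. At each such time, $(s_n,y_n)$ lies in $\mathcal G$ or in a fixed compact set.

*Step 2: leaving the compact set.* Suppose the compact set is visited infinitely often, and take a subsequence of visits along which $(s_n,y_n)$ converges. By (F1), the conditional probability of a later irregular time tends to zero, so we may disregard that event.

Under the conditional law given $\mathcal F_n$, consider $t\mapsto(s,y)_{n+\lfloor t/h_n\rfloor}$. Since $1/h_n=o(n)$, we have $h_k/h_n\to1$ on bounded intervals of $t$. Uniformly on compact sets, the jumps vanish and, by (7) and (8), the drifts and covariances converge to those of the Itô equation

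$$ds=Hy\,dt+\Sigma^{1/2}dW,\qquad dy=-|s|\,ds.\tag{9}$$

Its coefficients are locally Lipschitz. Its generator applied to $1+|s|^2+|y|^2$ is at most a constant times that function, so there is no explosion. These are the hypotheses of the diffusion approximation theorem [17, Theorem 7.4.1], which gives weak convergence to (9).

We claim that (9) reaches $\mathcal G$ with positive probability from every point. The component $s$ cannot remain at zero, so we may assume $s(0)\ne0$. Away from $s=0$, the Stratonovich form of the second equation is

$$dy=-|s|\circ ds+\frac{\Sigma s}{2|s|}\,dt .$$

By the support theorem [18], every tube around a solution driven by a piecewise smooth control has positive probability. We apply it to a path avoiding $s=0$, after making the coefficients smooth and bounded outside a neighborhood of that path. As $\Sigma$ is invertible, the control can prescribe $s(\cdot)$ freely.

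Choose a unit vector $e$ with $\Sigma e=\lambda e$ and $\langle e,s(0)\rangle\ge0$. Move $s$ along the segment to $e$, and then along $\sqrt{1+\lambda t}\,e$. On the second part $\dot y=0$ and $|s|\to\infty$, so the path enters $\mathcal G$. This proves the claim.

Since $\mathcal G$ is open, the conditional probability of a later visit has positive lower limit along the subsequence. Fact (F1) finishes the proof. □

Next we identify the drift of $S$. When $S\ne0$, define

$$u=\frac z{\sqrt\gamma},\quad w=\frac z\gamma,\quad q=\frac S{R^2},\quad U=1+|u|,\quad\varepsilon=\sqrt\gamma+\frac1{\sqrt\gamma R},\quad\Lambda=1+\frac{R^2}k,$$

and the corrected sum

$$Y=S+w-\mathcal L^{-1}(ww^\top)Hq .$$

Call a regular time *good* if $R\ge2G$ and $U^3\varepsilon\le1$.

**Lemma 3.** *At a good time the following estimates hold, for every integer $p\ge1$:*

$$|\Delta u|\le C\sqrt\gamma,\qquad\mathbb E_k\Delta|u|^{2p}\le\gamma(C_p-\mu|u|^{2p}),\tag{10}$$

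$$|\Delta(ww^\top)|\le CU/\sqrt\gamma,\qquad\mathbb E_k\Delta(ww^\top)=\Sigma-\mathcal L(uu^\top)+O(U^3\varepsilon\Lambda),\tag{11}$$

$$|Y-S|\le CU\varepsilon R,\qquad|\Delta Y|\le CU\varepsilon,\qquad\mathbb E_k\Delta Y=Bq+O(U^3\varepsilon\Lambda/R),\tag{12}$$

$$\Delta Y=-w\langle q,\xi\rangle+\mathcal L^{-1}(w\xi^\top+\xi w^\top)Hq+O(U^2\varepsilon^2\Lambda).\tag{13}$$

**Proof.** The definitions give

$$1/R\le\sqrt\gamma\,\varepsilon\le\varepsilon^2,\qquad1+|w|\le U/\sqrt\gamma\le U\varepsilon R,\qquad1/k\le\gamma\varepsilon^2\Lambda .$$

The bound on $Y-S$ follows. Also $\gamma R^2\ge1$, so $\gamma\ge a^{2/3}$ and $1/k=o(\gamma)$ uniformly. By (7),

$$\bar g=\gamma Hw+O(\gamma U^2)=O(\sqrt\gamma U),\qquad\mathbb E_kgg^\top=\Sigma+O(\sqrt\gamma U).$$

Let $\kappa=\gamma_k/\gamma_{k+1}-1$. Expanding $|S|/|S+g|$ and using (6),

$$\kappa=-\langle q,g\rangle+O(R^{-2}+k^{-1})=O(1/R),\qquad\mathbb E_k\kappa=O(\gamma U\varepsilon+1/k).$$

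First, $u_{k+1}=(u-\sqrt\gamma g)\sqrt{1+\kappa}$. Hence $|\Delta u|\le C\sqrt\gamma$ and $\mathbb E_k\Delta u=-\gamma Hu+O(\gamma+U/k)$. For large $k_0$,

$$\langle u,\mathbb E_k\Delta u\rangle\le-\tfrac32\mu\gamma|u|^2+C\gamma|u|.$$

Taylor's formula for $|u|^{2p}$ and Young's inequality give (10).

Second, $w_{k+1}=(1+\kappa)(w-g)$, so

$$\Delta(ww^\top)=-wg^\top-gw^\top+gg^\top+(2\kappa+\kappa^2)(w-g)(w-g)^\top.$$

The first three terms have mean $\Sigma-\mathcal L(uu^\top)+O(U^3\sqrt\gamma)$. The last has size $O(U^2/(\gamma R))$ and mean $2(\mathbb E_k\kappa)ww^\top+O(U\varepsilon)=O(U^3\varepsilon\Lambda)$. This proves (11), and also

$$\Delta(ww^\top)=-w\xi^\top-\xi w^\top+O(U^2\varepsilon^2R).\tag{14}$$

Third, $\Delta(S+w)=\kappa(w-g)$ exactly. This is $O(U\varepsilon)$, and it equals $-w\langle q,\xi\rangle+O(U^2\varepsilon^2\Lambda)$. Its mean is

$$(\Sigma-uu^\top H)q+O(U^3\varepsilon\Lambda/R).\tag{15}$$

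Finally, the increment of $\mathcal L^{-1}(ww^\top)Hq$ is

$$\mathcal L^{-1}(\Delta(ww^\top))Hq+\mathcal L^{-1}(ww^\top)H\Delta q+\mathcal L^{-1}(\Delta(ww^\top))H\Delta q .$$

We have $\Delta q=O(R^{-2})$ and $\mathbb E_k\Delta q=O(\sqrt\gamma U/R^2)$. Thus the last two terms have size $O(U^2\varepsilon^2)$ and mean $O(U^3\varepsilon/R)$. By (11), the first has size $O(U\varepsilon)$ and mean $(P-uu^\top)Hq+O(U^3\varepsilon\Lambda/R)$.

Subtracting from (15) cancels $uu^\top$ and leaves $(\Sigma-PH)q=Bq$. This proves (12). Using (14) in the first term proves (13). □

Let $c_-=\min\{1,\lambda_{\min}(\Sigma)\}$ and $c_+=\max\{1,\lambda_{\max}(\Sigma)\}$.

**Lemma 4.** *On $\mathcal E$, $U_k^3\varepsilon_k\to0$, and $c_-/5\le R_k^2/k\le5c_+$ for all large $k$.*

**Proof.** Condition on $\mathcal F_n$ at a regular time $n$ satisfying the inequalities of Lemma 2. In this proof $o(1)$ refers to $K\to\infty$, uniformly over such times. Both $R_n$ and $n$ then tend to infinity. For $k\ge n$ put

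$$D_k=R_n^2+k-n,\qquad e_k=D_k^{-b/5}+a_n^{-1/2}D_k^{-3/4}.$$

The sequence $e_k$ decreases to zero, and $e_n=o(1)$. Let $\tau$ be the first $k\ge n$ that is irregular or violates one of

$$c_-D_k/4\le R_k^2\le4c_+D_k,\qquad|u_k|\le e_k^{-1/4}.\tag{16}$$

For large $K$ we have $\tau>n$. Let $n\le k<\tau$. From $R_k\le2k^{5/6}$ we get $\gamma_k\le CR_k^{-1/5}$. From $k\le n+D_k$ we get $a_k^{-1/2}\le C(a_n^{-1/2}+D_k^{(1+\rho)/2})$. Hence $\varepsilon_k\le Ce_k$ and $U_k^3\varepsilon_k\le Ce_k^{1/4}$, so $k$ is good.

Fix an integer $m\ge10/b$. Since $\gamma_k\le C\min\{1,a_n\sqrt{D_k}\}$,

$$\sum_{n\le k<\tau}\gamma_ke_k^m\le C\big(D_n^{-1}+(a_nR_n^3)^{1-m/2}\big)=o(1).$$

By (10), the stopped process $e_k^m|u_k|^{4m}$ has drift at most $C\gamma_ke_k^m$, and it starts at $o(1)$. By optional stopping, the second condition in (16) fails at $\tau$ with probability $o(1)$.

Next, (12) and $B+B^\top=\Sigma$ give

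$$\mathbb E_j\Delta|Y_j|^2=\frac{S_j^\top\Sigma S_j}{R_j^2}+O\big(e_j^{1/4}(1+D_j/j)\big),\qquad n\le j<\tau .$$

The errors up to time $k$ sum to at most $CD_k(e_n^{1/4}+\sum_{j\ge n}e_j^{1/4}/j)$. This is $o(D_k)$, because $e_j\le e_n$ always and $e_j\le Cj^{-b/5}$ for $j>2n$.

The stopped martingale part $M$ of $|Y|^2$ has increments $O(\sqrt{D_j}\,e_j^{3/4})$. The Hájek–Rényi inequality gives

$$\mathbb P\Big(\sup_k\frac{|M_k|}{D_k}>\frac{c_-}4\ \Big|\ \mathcal F_n\Big)\le C\sum_{j\ge n}\frac{e_j^{3/2}}{D_j}=o(1).$$

Outside this event, $c_-/2\le|Y_k|^2/D_k\le2c_+$ for all $n\le k<\tau$. If $\tau$ is finite, then $R_\tau=(1+o(1))|Y_{\tau-1}|$, so the first condition in (16) holds at $\tau$.

Fix $K$ large. With conditional probability at least $1/2$, either $\tau=\infty$ or $\tau$ is irregular. By Lemma 2 and (F1), this happens for infinitely many $n$ on $\mathcal E$. There are only finitely many irregular times, so $\tau=\infty$ for some $n$. Both claims follow. □

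### 3.3. The Limit of the Adaptive Step Size

Call a good time *settled* if $c_-/5\le R_k^2/k\le5c_+$ and $|Y_k-S_k|\le R_k/2$. On $\mathcal E$, all large times are settled. In this subsection, sums and products run over settled times only, which omits finitely many terms.

At a settled time, $\gamma_k\asymp k^{2b-1}$, $\varepsilon_k\asymp k^{-b}$ and $\Lambda_k\le C$. With $\zeta_k=\Delta Y_k-\mathbb E_k\Delta Y_k$, estimate (12) becomes a perturbed power iteration:

$$Y_{k+1}=\Big(I+\frac B{R_k^2}\Big)Y_k+\zeta_k+\omega_k,\qquad|\zeta_k|\le CU_kk^{-b},\qquad|\omega_k|\le CU_k^3k^{-1/2-b}.\tag{17}$$

**Lemma 5.** *On $\mathcal E$, $U_n=O(n^\nu)$, $\sum_{k\le n}U_k^4\le C_1n$ for all large $n$ with $C_1$ deterministic, and*

$$\sum_{k\le n}(u_ku_k^\top-P)=O(n^{1-b+\nu}).$$

**Proof.** At settled times, (10) gives

$$\mathbb E_k|u_{k+1}|^{2p}\le(1-ck^{2b-1})|u_k|^{2p}+C_pk^{2b-1}.$$

For fixed $n$, it follows that $\mathbb E_n[|u_k|^{2p};\ n,\dots,k\text{ are settled}]$ is bounded in $k$. Taking $p$ large and applying the Borel–Cantelli lemma proves the first claim.

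By (10), $c|u_k|^4\le C-k^{1-2b}\mathbb E_k\Delta|u_k|^4$. Summation by parts gives $\sum_{k\le n}k^{1-2b}\Delta|u_k|^4=o(n)$. The associated martingale has increments $O(k^{1/2-b}U_k^3)$, so it is $o(n)$ by (F2). This proves the second claim.

For the third, sum (11). The boundary term is $O(n^{1-2b+\nu})$. The martingale and the errors are $O(n^{1-b+\nu})$. Now apply $\mathcal L^{-1}$. □

Fix a unit vector $\ell$ with $B^\top\ell=\alpha\ell$, and put $\chi_k=\langle\ell,Y_k\rangle$. The next lemma shows that the noise excites this leading component.

**Lemma 6.** *On $\mathcal E$, $\limsup_n|\chi_n|/n^{1/2-b}=\infty$.*

**Proof.** Work on the part of $\mathcal E$ where $\chi_n=O(n^{1/2-b})$. Summing (17) and using Lemma 5 gives

$$M_n:=\sum_{k<n}\langle\ell,\zeta_k\rangle=O(n^{1/2-b}).\tag{18}$$

Let $\hat S=S/R$. By (13),

$$\langle\ell,\zeta_k\rangle=\frac{u_k^\top N_k\xi_k}{\sqrt{\gamma_k}R_k}+O(U_k^2k^{-2b}),$$

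where $N_k$ is a fixed linear function of $\hat S_k$ and $N_k+\ell\hat S_k^\top$ is symmetric. Considering only the antisymmetric part of $N_k$, we obtain

$$|N_k|^2\ge\tfrac12\big(1-\langle\ell,\hat S_k\rangle^2\big).$$

The right side tends to $1/2$, since $\chi_k=o(\sqrt k)$. Moreover,

$$\mathbb E_k\langle\ell,\zeta_k\rangle^2\ge ck^{-2b}|N_k^\top u_k|^2-CU_k^4k^{-4b}.$$

Split $[n/2,n)$ into blocks of length comparable to $n^{1-b/2}$. By (17) and (F2), $Y_k$ varies by $o(\sqrt n)$ on each block. Hence $\hat S_k$ and $N_k$ vary by $o(1)$. By Lemma 5, the block averages of $u_ku_k^\top$ tend to $P\succ0$. These estimates are uniform over the blocks, so the block averages of $|N_k^\top u_k|^2$ are bounded below.

Thus $\langle M\rangle_n\ge cn^{1-2b}$ for large $n$. The increments of $M$ are bounded by (12), so (F3) contradicts (18). □

**Theorem 2.** *On $\mathcal E$, the limit $S_*=\lim_kS_k/\sqrt k$ exists and satisfies*

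$$BS_*=\alpha S_*,\qquad|S_*|^2=2\alpha .$$

*Consequently, for every momentum parameter $\beta\in[0,1)$,*

$$\eta_k\sim\frac{\delta_k}{\sqrt{rk}} .$$

**Proof.** Let $\Pi_k=\prod_{j<k}(1+\alpha/R_j^2)$. By (17),

$$\Delta\log\frac{|Y_k|_*}{\Pi_k}=\frac1{R_k^2}\Big(\frac{\langle BY_k,Y_k\rangle_*}{|Y_k|_*^2}-\alpha\Big)+\frac{\langle Y_k,\zeta_k\rangle_*}{|Y_k|_*^2}+O(k^{-1-b+\nu}).$$

The first term is nonpositive. The other two form convergent series, by (F2). Hence, for a deterministic $c_1>0$ and all large $n$,

$$\Pi_k/\Pi_n\ge c_1\sqrt{k/n}\qquad(k\ge n).\tag{19}$$

Let $\tau_n$ be the first $k\ge n$ that is unsettled, violates (19), or has $\sum_{j\le k}U_j^4>C_1k$. On $\mathcal E$, $\tau_n=\infty$ for all large $n$. For settled $n$ and $n\le k\le\tau_n$,

$$\frac{\Pi_n}{\Pi_k}\chi_k-\chi_n=\sum_{j=n}^{k-1}\frac{\Pi_n}{\Pi_{j+1}}\langle\ell,\zeta_j+\omega_j\rangle.\tag{20}$$

The $j$th weight is $\mathcal F_j$-measurable and at most $C\sqrt{n/j}$. Summing over dyadic blocks, the $\omega_j$ contribute at most

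$$C\sqrt n\sum_{n\le j<\tau_n}U_j^3j^{-1-b}\le Cn^{1/2-b}.$$

In the same way, the martingale part has predictable quadratic variation at most $Cn^{1-2b}$.

By Doob's inequality and Lemma 6, the event that $\chi_n\ne0$ and (20) never exceeds $|\chi_n|/2$ in absolute value has conditional probability with upper limit one. By (F1), it occurs for some $n$ with $\tau_n=\infty$. Therefore $\liminf|\chi_k|/\Pi_k>0$.

Now $X_k=Y_k/\Pi_k$ satisfies

$$X_{k+1}=\frac{I+B/R_k^2}{1+\alpha/R_k^2}X_k+\frac{\zeta_k+\omega_k}{\Pi_{k+1}}.$$

The last terms form a convergent series, by (19) and (F2). In an eigenbasis of $B$, the coordinates with eigenvalue $\alpha$ therefore converge. For each other coordinate, the product of the multipliers decreases to zero because $\sum R_k^{-2}=\infty$. That coordinate tends to zero by Kronecker's lemma. Thus $X_k\to X\ne0$ with $BX=\alpha X$.

Since $|Y_k-S_k|=o(R_k)$, we have $R_k^2\sim\Pi_k^2|X|^2$. It follows that $\Delta(\Pi_k^2)\to2\alpha/|X|^2$, and so $S_k/\sqrt k\to\sqrt{2\alpha}\,X/|X|$. Finally $v_k\to\operatorname{tr}\Sigma=2\operatorname{tr}B$, and (2) gives the step size asymptotics. □

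### 3.4. Convergence Rates of the Averaged Iterates

Define

$$\bar x_T=\frac1T\sum_{k<T}x_k,\qquad\tilde x_T=\frac{\sum_{k<T}\pi_kx_k}{\sum_{k<T}\pi_k},\qquad\pi_k=k^{1/2+\rho}\eta_k .$$

The weights are observable, and on $\mathcal E$ they converge to $\pi_*=\delta/\sqrt r$. Put $\psi=0$ if $\rho>0$. If $\rho=0$, put

$$\psi_i=\frac{\delta}{(1-\beta)\sqrt r}\sum_{j,l}\partial_{ijl}f(x^*)P_{jl}.$$

This is the familiar third-derivative bias of SGD with large steps (compare [19]). It vanishes for quadratic $f$.

**Theorem 3.** *Suppose $\mathbb P(\mathcal E)>0$. Conditionally on $\mathcal E$,*

$$\sqrt T\,H(\bar x_T-x^*)\Rightarrow Z+S_*-\psi,\qquad\sqrt T\,H(\tilde x_T-x^*)\Rightarrow Z-\psi,$$

*where $Z\sim N(0,\Sigma)$ is independent of $S_*$. Both averages therefore have objective error $O(1/T)$ in probability, relative to $f(x^*)$. For $0<\rho<1/2$, the weighted average has the optimal limit $N(0,H^{-1}\Sigma H^{-1})$, and the plain average never does.*

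**Proof.** By (5), $x_k=\sqrt{\gamma_k}(u_k+o(1))$. Theorem 2, Lemma 5 and summation by parts give

$$T^{\rho-1/2}\sum_{k<T}x_kx_k^\top\to\frac{\pi_*}{(1-\beta)(1/2-\rho)}P .$$

Taylor's formula then yields $T^{-1/2}\sum_{k<T}(\nabla f(x_k)-Hx_k)\to\psi$. From the definition of $S_T$,

$$\sqrt T\,H\bar x_T=S_*-\psi-T^{-1/2}\sum_{k<T}\xi_k+o(1).$$

The $\xi_k$ are bounded, and the averages of their conditional covariances converge almost surely by Theorem 1. The martingale central limit theorem [14, Corollary 3.1] gives stable convergence to a conditionally Gaussian vector with the limiting covariance. On $\mathcal E$ that covariance is the constant $\Sigma$, so the limit is independent of $S_*$. This proves the first statement.

For the second, (3), summation by parts and $z_k=O(k^{b-1/2+\nu})$ give

$$\sum_{k<T}\pi_kg_k=-(1-\beta)\sum_{k<T}k^{1-2b}\Delta z_k=O(T^{1/2-b+\nu})=o(\sqrt T).$$

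The martingale $\sum_{k<T}(\pi_k-\pi_*)\xi_k$ has predictable quadratic variation $o(T)$ on $\mathcal E$, so it is $o(\sqrt T)$ in probability there. Since $\sum_{k<T}|x_k|^2=O(\sqrt T)$, we also have $T^{-1/2}\sum_{k<T}\pi_k(\nabla f(x_k)-Hx_k)\to\pi_*\psi$. Hence

$$\sqrt T\,H\tilde x_T=-\psi-T^{-1/2}\sum_{k<T}\xi_k+o_{\mathbb P}(1).$$

The remaining claims follow from Taylor's formula and $S_*\ne0$. □

## 4. Examples

The following are exact consequences of the theorems. We take $0<\rho<1/2$, so that $\psi=0$.

### 4.1. Convex Functions

Let $f$ be strongly convex.

*Dimension one.* Here $B=\Sigma/2$ and $r=1$, so $\eta_k\sim\delta_k/\sqrt k$ regardless of the curvature and noise level. The self-normalized sum $S_k/(\sum_{j<k}g_j^2)^{1/2}$ converges almost surely to $+1$ or $-1$. The plain average is displaced by exactly one standard error, which doubles the second moment of its limit law. The usual 95% confidence interval has limiting coverage about $\Phi(0.96)-\Phi(-2.96)\approx0.83$.

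*Well-specified models.* If $\Sigma=H$, then $B=H/2$ and $r=\operatorname{tr}H/\lambda_{\max}(H)$. The gradient sum finds a direction of greatest curvature, and $S_*^\top H^{-1}S_*=1$. Thus $2T(f(\bar x_T)-f(x^*))$ converges to a noncentral $\chi^2_d$ law with noncentrality one. For $\tilde x_T$ the limit is the central $\chi^2_d$ law.

*Noncommuting matrices.* Take

$$H=\begin{pmatrix}1&0\\0&4\end{pmatrix},\qquad\Sigma=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad\text{so that}\qquad B=\begin{pmatrix}1&1/5\\4/5&1\end{pmatrix}.$$

Then $r=10/7$ and $S_*=\pm\frac{\sqrt{14}}5(1,2)^\top$. This vector is an eigenvector of neither $H$ nor $\Sigma$.

### 4.2. Non-Convex Functions

Consider the sigmoid classification objective tested in [3],

$$f(x)=\sum_{i=1}^m\big[1-\tanh\langle\theta_i,x\rangle\big]+\lambda|x|^2,\qquad\lambda>0,$$

where the $\theta_i$ are signed data vectors and one is sampled uniformly at each step. The gradient noise is bounded. Suppose the origin is interior to the convex hull of the $\theta_i$. Then every nonzero linear functional takes both signs on the sampled loss gradients, so $\Sigma(x)\succ0$.

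If the critical points are finite in number, Theorem 1 gives almost sure convergence. Theorems 2 and 3 then apply at each nondegenerate local minimum, with its own value of $r$.

## 5. Conclusions and Future Work

With empirical moments, the step size of [3] and the iterates interact through a noise-induced drift. This drift runs a power iteration on the matrix $HP$ and selects the schedule $\delta_k/\sqrt{rk}$. Although the steps are almost surely equivalent to a deterministic schedule, their small fluctuations shift the plain average by $H^{-1}S_*/\sqrt T$. Weighting by the normalized step size removes that shift.

The results are asymptotic and assume bounded, nondegenerate noise. We have not proved that saddle points are avoided, nor bounded the time needed to reach the limiting regime. These questions remain open, as does the boundary case $\rho=1/2$, where the two time scales in the proof merge.
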